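\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\ett}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\xs}{\xi^\sharp}
\newcommand{\mue}{\mu_{\rm est}}
\newcommand{\mut}{\mu_{\rm true}}
\newcommand{\Phie}{\Phi_{\rm est}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}
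\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Two views suffice: recovering the deformation of a textured prior by mass transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deformed earlier image of an object is often used as a prior in sparse-view and limited-angle tomography, either through an optimal mass transport cost or through registration. The available theory does not say whether the prior and the data determine the object. We prove that two views, separated by an arbitrarily small angle, are enough when the prior is an image of bounded variation plus a Gaussian texture of H\"older index $\alpha\in(0,1/2)$ and arbitrarily small amplitude. Almost surely, in two and three dimensions, every $C^s$ diffeomorphism with $s>2$ is recovered by linear programs over transference plans, of size polynomial in the resolution. The deformation need not be small, and no initial guess is used. For $C^8$ deformations the squared $L^2$ misfit in the two views dominates the optimal transport cost with exponent $1+2\alpha$, and the resulting rate cannot be improved even by a complete scan. In the plane the smoothness threshold is sharp: for every $s<2$ there are almost surely nontrivial $C^s$ deformations that leave both views unchanged.
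\end{abstract}

\section{Introduction}

A prior image can supply much of the information that is missing from incomplete tomographic data, even if the object has moved since the prior was recorded. The purpose of this paper is to determine how much. We show that a prior with fine-scale texture reduces the number of views needed to two, and that the unknown motion can then be found by convex optimization.

The obstacles in the absence of a prior are classical. Finitely many views never determine a general image \cite{SSW}. An arc of views does, but the inversion is severely ill-conditioned \cite{Davison}, and edges that are not tangent to a measured ray cannot be recovered stably \cite{Quinto}. Uniqueness from a few views is known for special objects, such as convex bodies \cite{GM} and finite sets of particles (see, e.g., \cite{HSW}).

Karlsson and Ringh \cite{KR} proposed to compensate for the missing views by penalizing the optimal mass transport cost to a deformed prior, and they developed the algorithms that make this feasible for images. Related transport models appear in \cite{AABC,BCCNP,Gao,GG}. A second line of work searches directly for a diffeomorphism that deforms the prior so that it fits the data \cite{CO,LNOS,NT}. In experimental mechanics the same idea is called projection-based digital volume correlation, and it has been used to measure displacement fields from very few radiographs \cite{LRH,TRH}.

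The evidence that these methods find the true object is experimental. The theorems in \cite{CO,GG,LNOS} concern existence of minimizers, their continuity in the data, and convergence of subsequences to \emph{some} solution that fits the data. Chen and \"Oktem point out that the strong regularizing effect of the prior seen in their experiments is not backed by theorems \cite[Section~2]{CO}. There is also a computational difficulty. Registration is nonconvex, while the convex transport formulation lets the pixels move independently and loses the fine details of the prior \cite[Section~5]{KR}.

We study the model that underlies these experiments,
\begin{equation}\label{eq:model}
\mut=\Phi_\#\mu_0,\qquad b=A\mut+\text{noise}.
\end{equation}
Here $\mu_0$ is the known prior on a domain $X$, $\Phi$ is an unknown diffeomorphism, and $A$ consists of two parallel-beam projections. We assume that $\mu_0$ contains a realization of a Gaussian texture of H\"older index $\alpha\in(0,1/2)$, and prove that the following statements hold for almost every such prior.
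\begin{enumerate}
\item Every $\Phi$ of class $C^s$, $s>2$, is determined on $X$ by the two views. It is recovered stably by linear programs in which patches, instead of pixels, are transported (Theorem~\ref{thm:lp} and Corollary~\ref{cor:unique}).
\item Uniformly over bounded classes of $C^8$ diffeomorphisms,
\[
\int_X|\Phi-\Psi|^{1+2\alpha}\,dx\le C\,\|A\Phi_\#\mu_0-A\Psi_\#\mu_0\|_2^2
\]
(Theorem~\ref{thm:stab}). The exponent would be optimal even if all views were measured (Proposition~\ref{prp:opt}).
\item In the plane, uniqueness fails for every $s<2$, provided that the untextured part of the prior is Lipschitz on some open set (Theorem~\ref{thm:ghost}).
\end{enumerate}
To our knowledge these are the first uniqueness and recovery guarantees for \eqref{eq:model} with finitely many views and general smooth deformations.

Section~\ref{sec:back} contains background and the assumptions on the prior. Section~\ref{sec:lp} introduces the linear program and its recovery guarantee, and Section~\ref{sec:limits} treats the optimal stability estimate and the smoothness threshold. Section~\ref{sec:ct} draws the consequences for computerized tomography, and Section~\ref{sec:concl} lists what remains open. The main proofs are collected in four appendices.

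\subsection{Notation}
The dimension is $d\in\{2,3\}$, and $m=d-1$ is the dimension of the detector. We identify a density with the measure it defines, and $f_\#\mu$ is the push-forward of $\mu$ by $f$. A set $E$ has measure $|E|$ and indicator $\ett_E$. We write $\|\cdot\|_q$ for the $L^q$ norm and $[\cdot]_\theta$ for the H\"older seminorm. For an operator between $L^2$ spaces, $\|\cdot\|$ and $\|\cdot\|_\HS$ are the operator and Hilbert--Schmidt norms. For a function $\psi$ on $\mR^k$ we put $\psi_h=h^{-k}\psi(\cdot/h)$. A number is \emph{dyadic} if it equals $2^{-j}$ for a positive integer $j$.

\section{Background}\label{sec:back}

\subsection{Optimal mass transport, deformations, and views}
For nonnegative measures $\mu,\mu'$ of equal mass and $p\ge1$, the optimal transport cost is
\[
T_p(\mu,\mu')=\min_M\int|x-y|^p\,dM(x,y),
\]
where $M$ ranges over the transference plans, i.e., the nonnegative measures with marginals $\mu$ and $\mu'$. The Wasserstein metric is $W_p=T_p^{1/p}$ \cite{Villani}. If $\mu_0\ge0$, the plan $(\Phi,\Psi)_\#\mu_0$ gives
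\begin{equation}\label{eq:coupling}
T_p(\Phi_\#\mu_0,\Psi_\#\mu_0)\le\int|\Phi-\Psi|^p\mu_0\,dx .
\end{equation}
Let $\cD_s(L)$ be the set of diffeomorphisms $\Phi$ of $\mR^d$ with $\|\Phi-\id\|_{C^s}\le L$ and $\|D\Phi^{-1}\|_\infty\le L$, and let $\cD_s=\bigcup_L\cD_s(L)$.

A \emph{view} is a linear map $\Pi:\mR^d\to\mR^m$ with $\Pi\Pi^T=I$. The function $\Pi_\#\mu$ consists of the integrals of $\mu$ along the lines parallel to $\ker\Pi$. We fix two views with different kernels and put $A\mu=(\Pi_{1\#}\mu,\Pi_{2\#}\mu)$. Since
\[
\Pi_\#\Phi_\#\mu_0=f_\#\mu_0,\qquad f=\Pi\Phi,
\]
one view can at best reveal $f$. We will show that it does reveal $f$, and then $\Pi_1\Phi$ and $\Pi_2\Phi$ determine $\Phi$. For a fixed view we write $\cF_s(L)=\{\Pi\Phi:\Phi\in\cD_s(L)\}$.

\subsection{Textured priors}
Let $X\subset\mR^d$ be compact and convex with nonempty interior. Throughout,
\[
0<\alpha<\tfrac12,\qquad\beta=\alpha+\tfrac12<1,\qquad\sigma=\alpha+\tfrac d2=\beta+\tfrac m2<2 .
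\]

\begin{assumption}\label{ass}
The prior is $\mu_0=\ett_X(\rho+\xi)$, where $\rho$ is a deterministic bounded function of bounded variation, and $\xi$ is a centered stationary Gaussian field whose spectral density lies between two positive multiples of $(1+|\omega|^2)^{-\sigma}$.
\end{assumption}

For example, $\rho$ may be the Shepp--Logan phantom and $\xi$ a Mat\'ern field of smoothness $\alpha$, of any positive amplitude. The sample paths of $\xi$ are locally H\"older continuous of every order below $\alpha$. Fields with power-law spectra are a common model of anatomical background \cite{BJJ}.

The texture is part of the object. It is recorded in the prior and moves with $\Phi$, and the reconstruction uses $\mu_0$ without knowing its decomposition into $\rho$ and $\xi$. Randomness serves only to say what a typical prior is. Our guarantees hold for all deformations simultaneously, so $\Phi$ may depend on $\xi$.

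Positivity of $\mu_0$ is not needed for recovering $\Phi$. Statements about $T_p$ and $W_p$ refer to the event that $\mu_0>0$ on $X$. If $\inf_X\rho>0$, its probability tends to one as the amplitude of $\xi$ tends to zero.

\section{Patchwise transport and recovery from two views}\label{sec:lp}

In this section we relax the search for $f=\Pi\Phi$ to a convex problem over transference plans, and state that the relaxation recovers $f$.

\subsection{Choice of scales}
A heuristic count in the plane explains the construction. To specify a $C^s$ function with accuracy $h$ takes about $h^{-2/s}$ numbers, and one view at resolution $h$ provides $h^{-1}$ numbers. For $s>2$ there are thus more equations than unknowns. The texture makes these equations informative. Its contribution to a view at frequency $1/h$ has size $h^\beta$ and decorrelates when the mass is moved by more than $h$. The contribution of $\rho$ has $L^1$ norm of order $h$, which is smaller.

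Since the classes $\cD_s$ are nested, we may assume $2<s<3$. Fix $\nu\in(1/s,1/2)$, and for a target accuracy $h$ put
\begin{equation}\label{eq:par}
\gamma=\min\Big\{\frac{1-2\nu}{14},\frac{\nu s-1}3,\frac{1-\beta}3\Big\},\qquad \ell=h^\nu,\qquad r=h^{1-\gamma}.
\end{equation}
We use two smooth filters supported in the unit ball. The first is an even probability density $\eta$ on $\mR^d$ with $0\le\hat\eta\le1$. The second is a nonzero function $\psi=\partial_1^N\varphi$ on $\mR^m$, where $\varphi$ is smooth and supported in the unit ball and $N\ge1/\gamma$.

\subsection{The linear program}
A \emph{patch} is a cube $Q$ of the grid of side $\ell$ in $\mR^d$ that lies within distance $r$ of $X$. Its center is denoted $x_Q$. A \emph{motion} is a polynomial map $P:\mR^d\to\mR^m$ of degree at most two, with coefficients in $h^2\mathbb Z\cap[-L_1,L_1]$, such that the singular values of $DP(0)$ are at least $1/L_1$. Here $L_1$ is a sufficiently large constant depending on $L$ and $X$. Moving the patch $Q$ by $P_Q(x)=P(x-x_Q)$ produces the filtered projection
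\[
a_{QP}=\psi_h*(P_Q)_\#\big(\ett_Q(\mu_0-\eta_r*\mu_0)\big),
\]
which can be computed from the prior. Given the data $b$ of one view, we seek a transference plan from patches to motions that solves
\begin{subequations}\label{eq:lp}
\begin{align}
\min_{M\ge0}\quad&\Big\|\sum_{Q,P}M_{QP}\,a_{QP}-\psi_h*b\Big\|_1\label{eq:lpa}\\
\text{subject to}\quad&\sum_PM_{QP}=1\quad\text{for every patch }Q,\label{eq:lpb}\\
&\sum_Q\ \sum_{P:\,P(0)\in J}M_{QP}\le\lceil L_1/\ell\rceil\quad\text{for every }J,\label{eq:lpc}
\end{align}
\end{subequations}
where $J$ ranges over the half-open cubes of the grid of side $\ell$ in $\mR^m$. Constraint \eqref{eq:lpb} prescribes the first marginal. Constraint \eqref{eq:lpc} bounds the second, so that the patches cannot pile up on the detector. No compatibility between neighboring patches is imposed. Nevertheless, every optimal plan concentrates on the true motion.

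\begin{theorem}\label{thm:lp}
Let Assumption~\ref{ass} hold, and fix a view, $s\in(2,3)$, and $L$. Almost surely there are $C<\infty$ and $h_0>0$ with the following property. Let $h\le h_0$ be dyadic, $f\in\cF_s(L)$, and $\|b-f_\#\mu_0\|_1\le\kappa$. Then \eqref{eq:lp} is feasible, and every feasible $M$ whose objective value is within $h^{\beta+\gamma}$ of the minimum satisfies
\begin{equation}\label{eq:main}
\sum_{Q,P}M_{QP}\int_{Q\cap X}\min\Big\{1,\frac{|P_Q(x)-f(x)|^2}{h^2}\Big\}dx\le C\big(\kappa h^{-\beta}+h^\gamma\big).
\end{equation}
\end{theorem}

\noindent{\bf Proof:} The proof is given in Appendix~\ref{app:lp}.\hfill$\square$\medskip

A deformation is extracted from two such plans by taking medians, as in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Reconstruction from two views by patchwise transport.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\mu_0$, $b_1$, $b_2$, $h$
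\FOR{$i=1,2$}
\STATE $M\leftarrow$ a solution of \eqref{eq:lp} with $b=b_i$
\STATE $f_i(x)\leftarrow$ a coordinatewise median of $\sum_PM_{QP}\delta_{P_Q(x)}$, for all $Q$ and $x\in Q$
\ENDFOR
\ENSURE $\Phie(x)=\argmin_z\sum_i|\Pi_iz-f_i(x)|^2$ and $\mue=(\Phie)_\#\mu_0$
\end{algorithmic}
\end{algorithm}

If a coordinate of the median is off by more than $h$ at $x$, then at least half of the mass $M_{Q\,\cdot}$ is on motions with $|P_Q(x)-f(x)|>h$. The set of such $x$ therefore has measure at most twice the left-hand side of \eqref{eq:main}. This proves the first part of the following corollary. The second part follows by taking $\kappa=0$, letting $h\to0$, and using countably many pairs $(s,L)$.

\begin{corollary}\label{cor:unique}
Let Assumption~\ref{ass} hold. Almost surely, for all small dyadic $h$, all $\Phi\in\cD_s(L)$, and all data with $L^1$ error at most $\kappa$ in each view,
\begin{equation}\label{eq:quantile}
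\big|\{x\in X:|\Phie(x)-\Phi(x)|>C_0h\}\big|\le C\big(\kappa h^{-\beta}+h^\gamma\big),
\end{equation}
where $C_0$ depends only on the two views. In particular, almost surely, any $\Phi,\Psi\in\bigcup_{s>2}\cD_s$ with $A\Phi_\#\mu_0=A\Psi_\#\mu_0$ coincide on $X$.
\end{corollary}

\begin{remark}
Suppose that $\kappa\le1$ and that the detector is bounded. The function inside the norm in \eqref{eq:lpa} has a gradient of $L^1$ norm $O(1/h)$. Replacing it by its averages over cells of side $h^2$ changes the objective by $O(h)=o(h^{\beta+\gamma})$. Hence Theorem~\ref{thm:lp} applies to a finite linear program with $h^{-O(1)}$ variables and constraints.
\end{remark}

\begin{remark}
Several ingredients are borrowed. Linear programming over displacement labels is used for ordinary registration in \cite{Glocker}, and quadratic motions of patches are used in digital image correlation \cite{LC}. The comparison of metric entropy with the number of measurements is the principle behind random embeddings of manifolds \cite{BW}. There the measurements are random, whereas here they are fixed and the object is random. That roughness can reveal a deformation is also the theme of \cite{AC}, where the deformed field is observed directly and the undeformed realization is unknown.
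\end{remark}

\section{Optimal stability and the smoothness threshold}\label{sec:limits}

We next determine the best possible dependence on the noise, and show that the condition $s>2$ is not an artifact of the method.

\subsection{The data misfit controls the transport cost}
For smoother deformations there is an estimate without an exceptional set.

\begin{theorem}\label{thm:stab}
Let Assumption~\ref{ass} hold, except that $\rho$ may be any bounded measurable function. Almost surely, for every $L$ there is $C<\infty$ such that
\begin{equation}\label{eq:stab}
\int_X|\Phi-\Psi|^{2\beta}dx\le C\,\|A\Phi_\#\mu_0-A\Psi_\#\mu_0\|_2^2\qquad\text{for all }\Phi,\Psi\in\cD_8(L).
\end{equation}
By \eqref{eq:coupling}, the same bound holds for $T_{2\beta}(\Phi_\#\mu_0,\Psi_\#\mu_0)$, with another constant.
\end{theorem}

\noindent{\bf Proof:} The proof is given in Appendix~\ref{app:stab}.\hfill$\square$\medskip

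An $L^2$ error $\kappa$ in the data thus allows a displacement error of order $\kappa^{1/\beta}$. This is better than a Lipschitz bound, which is possible because a small motion of a rough image causes a comparatively large change in $L^2$. More views do not improve the exponent. Let $\mathcal R$ be the complete ray transform, so that $\|\mathcal R\mu\|_2^2$ is the average of $\|\Pi_\#\mu\|_2^2$ over all directions.

\begin{proposition}\label{prp:opt}
Under Assumption~\ref{ass} there is almost surely $C<\infty$ such that
\[
\|\mathcal R(\mu_0(\cdot-z)-\mu_0)\|_2\le C|z|^\beta\qquad\text{for all }|z|\le1 .
\]
\end{proposition}

\noindent{\bf Proof:} The proof is given in Appendix~\ref{app:stab}.\hfill$\square$\medskip

By Jensen's inequality, $T_p(\mu_0,\mu_0(\cdot-z))=|z|^p\int\mu_0$. For $|z|=(\kappa/C)^{1/\beta}$ these two images are compatible with the same complete scan at noise level $\kappa$. Every reconstruction method therefore has a worst-case $W_p$ error of order at least $\kappa^{1/\beta}$, even if the deformation is known to be a translation.

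\subsection{Invisible deformations below the threshold}
For $s<2$ the count in Section~\ref{sec:lp} gives more unknowns than equations. The surplus can be used to cancel the change in the data exactly.

\begin{theorem}\label{thm:ghost}
Let $d=2$ and $1<s<2$. Let Assumption~\ref{ass} hold with $\rho$ Lipschitz on some open subset of $X$. Almost surely, for every $\delta>0$ there is a diffeomorphism $\Phi\ne\id$, equal to the identity outside $X$, such that
\[
\|\Phi-\id\|_{C^s}\le\delta\qquad\text{and}\qquad A\Phi_\#\mu_0=A\mu_0 .
\]
If $\mu_0>0$ on $X$, then in addition $\Phi_\#\mu_0\ne\mu_0$.
\end{theorem}

\noindent{\bf Proof:} The proof is given in Appendix~\ref{app:ghost}.\hfill$\square$

\section{Application in Computerized Tomography}\label{sec:ct}

Consider the setting of \cite[Section~5]{KR}. A detailed scan $\mu_0$ is available, the object has since been deformed, and the new data satisfy $\|A\mut-b\|_2\le\kappa$ on a bounded detector. The $L^1$ error is then $O(\kappa)$ as well. The angle between the two views affects only the constants in the following conclusions.

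First, let $\Phi\in\cD_s(L)$ with $s>2$, and fix $\delta>0$. Run Algorithm~\ref{alg} with $h$ of order $(\kappa/\delta)^{1/\beta}$. By \eqref{eq:quantile}, the displacement error has the optimal order $\kappa^{1/\beta}$ outside a set of measure $O(\delta)+o(1)$. With $h$ of order $\kappa^{1/(\beta+\gamma)}$ instead, \eqref{eq:coupling} and \eqref{eq:quantile} give the H\"older rate
\[
W_1(\mue,\mut)\le C\kappa^{\gamma/(\beta+\gamma)} .
\]

Second, let $\Phi\in\cD_8(L)$. Theorem~\ref{thm:stab} applies to any $\Psi\in\cD_8(L)$ with $\|A\Psi_\#\mu_0-b\|_2\le\kappa$, however it was computed, and gives
\[
W_{2\beta}(\Psi_\#\mu_0,\mut)\le C\kappa^{1/\beta}.
\]
In particular, if a nonconvex registration method such as those of \cite{CO,LNOS} returns a deformation in this class that fits the data, then it has found the true deformation up to this error. This includes the motion near edges of $\rho$ that are not tangent to any measured ray.

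\begin{remark}
In Theorem~\ref{thm:lp} the untextured part of the object may change between the scans. The proof remains valid if $\mut=\Phi_\#(\ett_X(\rho'+\xi))$ for an unknown $\rho'$, with a constant that depends on the supremum and the total variation of $\rho'$. A new inclusion therefore does not prevent recovery of the motion.
\end{remark}

\begin{remark}
Transporting pixels alone would not give these results. Take $d=2$, the two coordinate views, and exact data, and minimize $T_2(\mu_0,\mu)$ subject to $A\mu=b$. This is the model of \cite{KR} with quadratic cost and without the entropy and total variation terms. The cost of a plan is the sum of two one-dimensional costs, and these are minimized only by the monotone maps $\phi_1,\phi_2$ between the marginals. The minimizer is thus the push-forward of $\mu_0$ by $(\phi_1(x_1),\phi_2(x_2))$, whatever the true deformation is. In \eqref{eq:lp} the texture of each patch is kept intact and can be recognized in the data.
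\end{remark}

\section{Concluding remarks and further directions}\label{sec:concl}

We have shown that a deformed textured prior can replace all but two views, with no loss in the stability exponent for $C^8$ deformations. The deformation can be found by linear programming for all $s>2$, and in the plane no method can succeed for $s<2$.

The results are asymptotic, and they require the texture to be known and preserved down to the scale $h$. The program \eqref{eq:lp} has polynomial size but is far too large to be written out in practice, and we have not tested it numerically. Column generation, or entropic regularization combined with the splitting methods of \cite{KR}, would be natural starting points. We have not settled the endpoint $s=2$, the threshold in three dimensions, or the threshold for more than two views. Nor do we know whether a convex program attains the rate $\kappa^{1/\beta}$ in $W_{2\beta}$. The exponent $8$ in Theorem~\ref{thm:stab} has not been optimized.

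\appendix

\section{Estimates for filtered projections}\label{app:est}

In this appendix $r=h^{1-\gamma}$, where $\gamma\in(0,1/2)$ is arbitrary and $N\ge1/\gamma$, and $h$ is small. Constants implied by $\lesssim$ are deterministic and independent of $h$ and of the maps and plans involved. Those implied by $\lesssim_\xi$ may also depend on $\sup_B|\xi|$, where $B$ is a ball containing the unit neighborhood of $X$. We use Gaussian concentration and Anderson's inequality as in \cite{Bogachev}. The latter says that translating a centered Gaussian vector cannot increase the probability of a centered ball.

Let $f\in\cF_s(L)$ with $s\ge2$. The singular values of $Df$ are at least $1/L$, and the change of variables $x'=\Phi(x)$ gives
\begin{equation}\label{eq:tube}
|\{x\in B:f(x)\in E\}|\lesssim|E|\qquad\text{for measurable }E\subset\mR^m .
\end{equation}
For a measurable map $g$ define
\[
K_gw(y)=\psi_h*g_\#w(y)=\int\psi_h(y-g(x))\,w(x)\,dx .
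\]
We always have $\|K_gw\|_1\lesssim\|w\|_1$. Call $g$ \emph{spread} if $|g|\lesssim1$ on $X$ and $|\{x\in X:|g(x)-y|\le2h\}|\lesssim h^m$ for all $y$. By \eqref{eq:tube}, every map within distance $h$ of $f$ is spread. If $\sup_X|g-g'|\le\delta\le h$, the kernel of $K_g-K_{g'}$ is $O(\delta h^{-1-m})$ and vanishes unless $|y-g(x)|\le2h$. For spread $g$, Schur's test and integration of the squared kernels give, on $L^2(X)$,
\begin{equation}\label{eq:ops}
\|K_g\|+h^{m/2}\|K_g\|_\HS\lesssim1,\qquad\|K_g-K_{g'}\|+h^{m/2}\|K_g-K_{g'}\|_\HS\lesssim\delta/h .
\end{equation}

Put $\xs=\ett_X(\xi-\eta_r*\xi)$. Then
\begin{equation}\label{eq:split}
\mu_0=\eta_r*\mu_0+\xs+\mu^{\rm e},\qquad\|\mu^{\rm e}\|_1\lesssim_\xi r,\qquad\|\mu^{\rm e}\|_\infty\lesssim_\xi1 .
\end{equation}
Indeed, $\mu^{\rm e}$ is the sum of $\ett_X\rho-\eta_r*(\ett_X\rho)$, where $\ett_X\rho$ has bounded variation, and $\ett_X(\eta_r*\xi)-\eta_r*(\ett_X\xi)$, which is supported within distance $r$ of $\partial X$.

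Since $|1-\hat\eta(r\omega)|\lesssim\min\{1,r^2|\omega|^2\}$ and $\sigma<2$, the spectral density of $\xi-\eta_r*\xi$ is $O(r^{2\sigma})$. So the covariance operator of $\xs$ has norm $O(r^{2\sigma})$. Consequently, if the values of a deterministic operator $K$ are supported in a fixed ball, then for $q\in\{1,2\}$ and $t>0$,
\begin{equation}\label{eq:conc}
\mE\|K\xs\|_2^2\lesssim r^{2\sigma}\|K\|_\HS^2,\qquad
\mP\Big(\big|\|K\xs\|_q-\mE\|K\xs\|_q\big|>Ct\,r^\sigma\|K\|\Big)\le2e^{-t^2}.
\end{equation}

The first lemma says that the filter $\psi_h$ removes whatever is smooth at the scale $r$.

\begin{lemma}\label{lm:smooth}
Let $w$ be smooth and supported in $B$, with $\|\partial^kw\|_\infty\le Wr^{-|k|}$ for $|k|\le N$. Then
\[
\Big|\int w(x)\,\psi\Big(\frac{y-f(x)}h\Big)dx\Big|\lesssim W\,\frac{r^2}h\,\big|\{x\in\supp w:|f(x)-y|\le2h\}\big| .
\]
\end{lemma}

\begin{proof}
Let $\tilde f=\eta_r*f$. Since $\eta$ is even, $\|f-\tilde f\|_\infty\lesssim r^2=o(h)$, so replacing $f$ by $\tilde f$ in the integral causes an error of the permitted size. Moreover $\|Df-D\tilde f\|_\infty\lesssim r$ and $\|\partial^kD\tilde f\|_\infty\lesssim r^{-|k|}$. The vector field $V=D\tilde f^{\,T}(D\tilde fD\tilde f^{\,T})^{-1}e_1$ therefore satisfies $\|\partial^kV\|_\infty\lesssim r^{-|k|}$. Since $D\tilde f\,V=e_1$,
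\[
\psi\big((y-\tilde f)/h\big)=(-hV\cdot\nabla)^N\big[\varphi\big((y-\tilde f)/h\big)\big].
\]
After $N$ integrations by parts the integrand is $O(W(h/r)^N)$ and is supported in the set in the statement. Finally, $(h/r)^N\le h\le r^2/h$.
\end{proof}

The second lemma says that misplaced texture is visible on average. A \emph{cutoff} is a smooth function $\chi:\mR^d\to[0,1]$ supported in $X$ with $\|\partial^k\chi\|_\infty\lesssim r^{-|k|}$. If $E$ has distance at least $2r$ from $\mR^d\setminus X$, mollifying the indicator of its $r$-neighborhood gives a cutoff that equals one on $E$ and is supported within distance $2r$ of $E$.

\begin{lemma}\label{lm:var}
Let $\chi$ be a cutoff and $(\pi_x)_{x\in X}$ a deterministic measurable family of probability measures on $\mR^m$. Put
\[
F_y(x)=\ett_X(x)\Big(\psi_h(y-f(x))-\int\psi_h(y-z)\,\pi_x(dz)\Big),\qquad G(y)=\langle\xs,F_y\rangle .
\]
Then
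\[
\iint\chi(x)\min\Big\{1,\frac{|z-f(x)|^2}{h^2}\Big\}\pi_x(dz)\,dx\lesssim h^{-\beta}\min\Big\{\mE\|G\|_1,\ \big(|\supp\chi|\,\mE\|G\|_2^2\big)^{1/2}\Big\}+\frac{r^2}h .
\]
\end{lemma}

\begin{proof}
Let $k_y(x)=\chi(x)\psi((y-f(x))/h)$, and let $\Gamma$ be the autocorrelation of $\psi$. Then
\[
\int\langle F_y,k_y\rangle\,dy=\iint\chi(x)\Big[\Gamma(0)-\Gamma\Big(\frac{z-f(x)}h\Big)\Big]\pi_x(dz)\,dx .
\]
Since $\Gamma(0)-\Gamma(u)=\frac12\|\psi-\psi(\cdot-u)\|_2^2\gtrsim\min\{1,|u|^2\}$, it suffices to bound this integral from above. Write
\[
\langle F_y,k_y\rangle=\langle F_y-\eta_r*F_y,k_y\rangle+\langle F_y,\eta_r*k_y\rangle .
\]
Lemma~\ref{lm:smooth} with $w=\eta_r(x-\cdot)\chi$ and $W\lesssim r^{-d}$ gives $\|\eta_r*k_y\|_\infty\lesssim r^2/h$. As $\iint|F_y|\,dx\,dy\lesssim1$, the last term contributes $O(r^2/h)$.

For the first term, note that $G(y)=\langle\xi,F_y-\eta_r*F_y\rangle$. Its standard deviation $\varsigma(y)$ is therefore comparable to $\|F_y-\eta_r*F_y\|_{H^{-\sigma}}$. Let
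\[
n(y)=h^{-m}|\{x\in\supp\chi:|f(x)-y|\le h\}| .
\]
We have $\|k_y\|_2^2\lesssim h^mn(y)$ and $\|k_y\|_{H^2}^2\lesssim h^{m-4}n(y)$. By interpolation, $\|k_y\|_{H^\sigma}\lesssim h^{-\beta}n(y)^{1/2}$. The first term thus contributes $O(h^{-\beta}\int\varsigma\,n^{1/2}dy)$. The two bounds follow from $n\lesssim1$ and $\int\varsigma=\sqrt{\pi/2}\,\mE\|G\|_1$, and from $\int n\lesssim|\supp\chi|$ and the Cauchy--Schwarz inequality, respectively.
\end{proof}

\section{Proof of Theorem~\ref{thm:lp}}\label{app:lp}

Put $\Lambda=r^\sigma h^{-m/2}=h^{\beta-\sigma\gamma}$ and $H=\ell^{-d}\log(1/\ell)$. Since $m-\nu d\ge1-2\nu\ge14\gamma$, the choices \eqref{eq:par} give
\begin{equation}\label{eq:sizes}
r^\sigma\sqrt H\lesssim\Lambda h^{6\gamma},\qquad\ell^s/h\le h^{3\gamma},\qquad\Lambda h^{3\gamma}\le h^{\beta+\gamma},\qquad r\le r^2/h\le h^{\beta+\gamma}.
\end{equation}
For a feasible $M$ let $K_Mw=\sum_{Q,P}M_{QP}K_{P_Q}(\ett_Qw)$. We use the deterministic seminorm $\mathsf m(K)=\mE\|K\xs\|_1$. By \eqref{eq:conc}, $\mathsf m(K)\lesssim r^\sigma\|K\|_\HS$ for all operators below.

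\medskip\noindent\emph{Step 1: the vertices.}
The matrix of the constraints \eqref{eq:lpb}--\eqref{eq:lpc} is the incidence matrix of a bipartite multigraph, and the right-hand sides are integers. Every vertex $V$ of the feasible polytope is therefore integral. It assigns one motion to each patch and so defines a piecewise quadratic map $g_V$ with $K_V=K_{g_V}$. There are at most $e^{CH}$ vertices.

Each $g_V$ is spread. Indeed, by \eqref{eq:lpc} only $O(1/\ell)$ patches contain a point with $|g_V(x)-y|\le2h$. On each of them $x\mapsto(P_Q(x),e\cdot x)$ is uniformly bi-Lipschitz, where $e$ is a unit vector in $\ker DP(0)$. Hence each contributes a set of measure $O(\ell h^m)$. By \eqref{eq:ops} and convexity, $\|K_M\|\lesssim1$ and $r^\sigma\|K_M\|_\HS\lesssim\Lambda$ for all feasible $M$.

Given $f\in\cF_s(L)$, assign to each patch the second-order Taylor polynomial of $f$ at its center, with the coefficients rounded to $h^2\mathbb Z$. This approximates $f$ with error $O(\ell^s)$, because $h^2\le\ell^s$. If the polynomial of a patch $Q$ has $P(0)\in J$, then $f(Q)$ lies within $O(\ell)$ of $J$. By \eqref{eq:tube} there are $O(1/\ell)$ such patches, with a constant independent of $L_1$. For $L_1$ large the assignment is thus a feasible vertex, which we call $V(f)$.

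\medskip\noindent\emph{Step 2: the approximation error.}
We claim that almost surely, for all small dyadic $h$ and all $f\in\cF_s(L)$,
\begin{equation}\label{eq:chain}
\|(K_f-K_{V(f)})\xs\|_1+\mathsf m(K_f-K_{V(f)})\lesssim h^{\beta+\gamma}.
\end{equation}
The second term is $O(\Lambda\ell^s/h)$ by \eqref{eq:ops}. For the first we use chaining. Let $g_0=g_{V(f)}$ and $\ell_j=2^{-j}\ell$. For $j\ge1$ let $g_j$ be the piecewise Taylor approximation of $f$ on the grid of side $\ell_j$, with coefficients rounded to $\ell_j^3\mathbb Z$. Then $\sup_X|f-g_j|\lesssim\ell_j^s=o(h)$, so $g_j$ is spread and $K_{g_j}\to K_f$.

As $f$ varies, the pair $(g_j,g_{j+1})$ takes at most $e^{CH_j}$ values, where $H_j=\ell_j^{-d}\log(1/\ell_j)$. By \eqref{eq:ops}, \eqref{eq:conc}, and a union bound, with probability at least $1-2\sum_je^{-H_j}$ we have
\[
\|(K_{g_{j+1}}-K_{g_j})\xs\|_1\lesssim\frac{\ell_j^s}h\big(\Lambda+r^\sigma\sqrt{H_j}\big)\qquad\text{for all }f\text{ and }j .
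\]
Since $s>d/2$, the sum over $j$ is $O\big((\ell^s/h)(\Lambda+r^\sigma\sqrt H)\big)$, which is $O(h^{\beta+\gamma})$ by \eqref{eq:sizes}. The failure probabilities are summable over dyadic $h$, and the Borel--Cantelli lemma gives \eqref{eq:chain}.

\medskip\noindent\emph{Step 3: concentration on the whole polytope.}
We claim that almost surely, for all small dyadic $h$, all feasible $M$, and all vertices $V$,
\begin{equation}\label{eq:unif}
\big|\|(K_M-K_V)\xs\|_1-\mathsf m(K_M-K_V)\big|\lesssim h^{\beta+\gamma}.
\end{equation}
We use Maurey's sampling argument \cite{Pisier}. Let $k=\lceil h^{-6\gamma}\rceil$. There are at most $e^{CkH}$ averages of $k$ vertices. By \eqref{eq:conc} and \eqref{eq:sizes}, two statements hold with probability $1-O(e^{-H})$. First, $\|K_V\xs\|_2\lesssim\Lambda$ for all vertices $V$. Second, whenever $M$ is an average of $k$ vertices, the left-hand side of \eqref{eq:unif} is $O(r^\sigma\sqrt{kH})=O(\Lambda h^{3\gamma})$.

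Fix a realization of $\xi$ for which both hold. Write a feasible $M$ as the mean of a probability distribution on the vertices, and let $M'$ be the average of $k$ independent samples from it. The expectation over the samples of
\[
\|(K_M-K_{M'})\xs\|_2^2+r^{2\sigma}\|K_M-K_{M'}\|_\HS^2
\]
is $O(\Lambda^2/k)$, so some $M'$ satisfies this bound. Replacing $M$ by this $M'$ changes both terms in \eqref{eq:unif} by $O(\Lambda h^{3\gamma})$. The claim follows from \eqref{eq:sizes} and the Borel--Cantelli lemma.

\medskip\noindent\emph{Step 4: conclusion.}
Let $\mathcal J(M)=\|K_M(\xs+\mu^{\rm e})-\psi_h*b\|_1$ be the objective \eqref{eq:lpa}. We have $\|\psi_h*b-K_f\mu_0\|_1\lesssim\kappa$. Lemma~\ref{lm:smooth} and \eqref{eq:tube} give $\|K_f(\eta_r*\mu_0)\|_1\lesssim_\xi r^2/h$, and \eqref{eq:split} gives $\|K_M\mu^{\rm e}\|_1+\|K_f\mu^{\rm e}\|_1\lesssim_\xi r$. Together with \eqref{eq:chain} this shows that
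\[
\big|\mathcal J(M)-\|(K_M-K_{V(f)})\xs\|_1\big|\lesssim_\xi\kappa+h^{\beta+\gamma}\qquad\text{for every feasible }M .
\]
Taking $M=V(f)$ shows that the minimum of $\mathcal J$ is $\lesssim_\xi\kappa+h^{\beta+\gamma}$. For $M$ as in the theorem, $\|(K_M-K_{V(f)})\xs\|_1$ then obeys the same bound. By \eqref{eq:unif} and \eqref{eq:chain},
\[
\mathsf m(K_M-K_f)\lesssim_\xi\kappa+h^{\beta+\gamma}.
\]
It remains to apply Lemma~\ref{lm:var}, which is an inequality between deterministic functions of $(M,f)$. Take $\pi_x=\sum_PM_{QP}\delta_{P_Q(x)}$ for $x\in Q$, and a cutoff that equals one on $X$ outside a boundary layer of measure $O(r)$. The left-hand side of \eqref{eq:main} is then $\lesssim h^{-\beta}\mathsf m(K_M-K_f)+r^2/h$, and \eqref{eq:main} follows.\hfill$\square$

\section{Proofs of Theorem~\ref{thm:stab} and Proposition~\ref{prp:opt}}\label{app:stab}

\subsection*{Proof of Theorem~\ref{thm:stab}}
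It suffices to fix $L$ and one view, and to show that almost surely
\begin{equation}\label{eq:oneview}
\int_X|f-g|^{2\beta}dx\le C\|f_\#\mu_0-g_\#\mu_0\|_2^2\qquad\text{for all }f,g\in\cF_8(L).
\end{equation}
We use Appendix~\ref{app:est} with $\gamma=1/30$. The decomposition \eqref{eq:split} is not used, so $\rho$ need only be bounded.

We also need the following fact. On any translated and dilated copy of a fixed convex body, a polynomial map $p$ of bounded degree satisfies $|p|\ge\frac12\sup|p|$ on a fixed fraction of the volume. This holds because, by equivalence of norms, the Lipschitz constant of $p$ on the fixed body is $O(\sup|p|)$.

\medskip\noindent\emph{Step 1: one pair.}
Fix $f,g\in\cF_8(L)$ such that $E=\{x\in X:|f-g|\ge4h\}$ has measure at least $h^{d/7}$. Let $E^*$ be the union of the cubes of the grid of side $r$ that meet $E$ and have distance at least $2r$ from $\mR^d\setminus X$. Since $r\le r^2/h=o(h^{d/7})$, we have $|E^*|\ge|E|/2$. On each of these cubes $f-g$ is within $O(r^2)=o(h)$ of an affine map, so $|f-g|\ge h$ on a fixed fraction of the cube.

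Apply Lemma~\ref{lm:var} with $\pi_x=\delta_{g(x)}$ and a cutoff with $\chi=1$ on $E^*$ and $|\supp\chi|\lesssim|E^*|$. The left-hand side is $\gtrsim|E^*|$, and the term $r^2/h$ can be absorbed in it. We obtain
\[
\mE\|(K_f-K_g)\xs\|_2^2\gtrsim h^{2\beta}|E| .
\]
By \eqref{eq:ops} and \eqref{eq:conc}, the norm $\|(K_f-K_g)\xs\|_2$ has subgaussian fluctuations of size $O(r^\sigma)$. Moreover,
\[
h^{2\beta}|E|\,r^{-2\sigma}\ge h^{-\lambda},\qquad\lambda:=m-\frac d7-\frac2{15}>\frac{9d}{32}.
\]
Since $0\le\hat\eta\le1$, the field $\ett_X\xi$ has the law of the sum of $\xs$ and an independent field. Conditioning on the latter and using Anderson's inequality gives, for some $c>0$,
\begin{equation}\label{eq:small}
\mP\Big(\|(K_f-K_g)\mu_0\|_2\le c\,h^\beta|E|^{1/2}\Big)\le2\exp(-c\,h^{-\lambda}).
\end{equation}

\medskip\noindent\emph{Step 2: all pairs.}
A bounded set in $C^8(B)$ has $\delta$-nets in the supremum norm of cardinality $\exp(O(\delta^{-d/8}))$ \cite{KT}. Choose such a net in $\cF_8(L)$ with $\delta=h^{9/4}$. Since $\lambda>9d/32$, almost surely, for all small dyadic $h$, the event in \eqref{eq:small} fails for every pair in the net with $|E|\ge h^{d/7}$.

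Now let $f,g\in\cF_8(L)$ be arbitrary and $u=f-g$. Suppose that $|u(x_0)|\ge C_1h$ for some $x_0\in X$, where $C_1\ge5$ is a large constant. On the set $x_0+h^{1/8}(X-x_0)\subset X$, the map $u$ is within $O(h)$ of a polynomial of degree seven. Hence $E'=\{x\in X:|u|\ge5h\}$ has measure $\gtrsim h^{d/8}$, and so $|E'|\ge h^{d/7}$.

For the nearest net points $\tilde f,\tilde g$, the set $E$ of Step~1 contains $E'$. By \eqref{eq:ops}, replacing $\tilde f,\tilde g$ by $f,g$ changes the norm in \eqref{eq:small} by $O(h^{5/4}\|\mu_0\|_2)$. This is $o(h^\beta|E'|^{1/2})$, because $\beta+d/14<5/4$. Thus there is almost surely a dyadic $h_0$ such that, for all dyadic $h\le h_0$ and all $f,g$,
\begin{equation}\label{eq:scale}
h^{2\beta}\,|\{x\in X:|u|\ge C_1h\}|\lesssim\|\psi_h*(f_\#\mu_0-g_\#\mu_0)\|_2^2 .
\end{equation}
If there is no point $x_0$ as above, the inequality is trivial.

\medskip\noindent\emph{Step 3: summation.}
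Sum \eqref{eq:scale} over dyadic $h\le h_0$. Since $\hat\psi$ is a Schwartz function that vanishes at the origin, $\sum_h|\hat\psi(h\omega)|^2\lesssim1$. The right-hand sides therefore add up to $O(\|f_\#\mu_0-g_\#\mu_0\|_2^2)$. The left-hand sides add up to at least $\int_X\min\{|u|/(2C_1),h_0\}^{2\beta}dx$. Since $|u|\le2L$, this proves \eqref{eq:oneview}.\hfill$\square$

\subsection*{Proof of Proposition~\ref{prp:opt}}
Let $r$ be dyadic. Integrating the spectral density gives $\mE\|\xs\|_2^2\lesssim r^{2\alpha}$. By \eqref{eq:conc} with $K=I$ and $t=r^{-d/2}$, almost surely $\|\xs\|_2\lesssim r^\alpha$ for all small dyadic $r$. By \eqref{eq:split}, $\|\mu^{\rm e}\|_2\lesssim_\xi r^{1/2}\le r^\alpha$. Since $1-\hat\eta(r\omega)$ is bounded below for $|\omega|\ge1/r$, it follows that
\[
\int_{|\omega|\ge2^j}|\hat\mu_0|^2d\omega\le C2^{-2\alpha j}\qquad\text{for all }j\ge0,
\]
with a random constant $C$. By the Fourier slice theorem, $\|\mathcal R\mu\|_2^2$ is a constant multiple of $\int|\hat\mu|^2|\omega|^{-1}d\omega$ \cite{Natterer}. As $\hat\mu_0$ is bounded and $\beta<1$,
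\[
\|\mathcal R(\mu_0(\cdot-z)-\mu_0)\|_2^2\le C|z|^2+C\sum_{j\ge0}2^{-2\beta j}\min\{1,4^j|z|^2\}\le C'|z|^{2\beta}.\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:ghost}}\label{app:ghost}

We add vertical displacements on finer and finer scales, each of which cancels the data error left by the previous ones, in the spirit of Nash's iteration \cite{Nash}. The displacements have a fixed shape. Only their signs are chosen, and they are chosen to correlate with the texture.

Assumption~\ref{ass} is invariant under invertible affine maps. We may therefore write points as $(x,t)$ and assume that the two views are the marginals in $x$ and $t$, that $U=[-2,2]^2\subset X$, and that $\rho$ is Lipschitz on $U$. Fix $\tau$ with $\max\{s,2\beta\}<\tau<2$, and then $\epsilon>0$ with
\begin{equation}\label{eq:eps}
3\epsilon\le\alpha,\qquad2\epsilon\tau<\tfrac12-\alpha,\qquad\tau(\tfrac12+4\epsilon)<1 .
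\end{equation}
Put $\theta_0=\alpha+\epsilon$ and $\theta_1=\beta-3\epsilon$, so that $\theta_1\ge\frac12$ and $\theta_1-\theta_0=\frac12-4\epsilon>0$. The stages are indexed by $n\ge n_0$, where $n_0$ is large, and
\[
\ell_n=e^{-n^2},\qquad a_n=\ell_n^\tau,\qquad t_n=1-2^{-n}.
\]
We drop the index $n$ when the stage is clear. Implied constants do not depend on $n$ or $n_0$.

\medskip\noindent\emph{Step 1: the deformation.}
The \emph{columns} of stage $n$ are $J_n=\lfloor2^{-n}/\ell_n\rfloor$ disjoint open rectangles $I\times(-2,2)$ with $|I|=\ell_n$ and $I\subset(2^{-n},2^{1-n})$. Cut each column into squares of side $\ell_n$, using a uniformly random vertical offset that is independent of everything else. The squares that meet $\{|t|\le t_n\}$ are the \emph{cells}.

Fix a nonzero smooth function $\zeta:\mR^2\to[0,1]$ supported in $(\frac13,\frac23)^2$, and a smooth $\chi$ supported in $(0,1)^2$ with $\chi=1$ on $[\frac14,\frac34]^2$. Let $\zeta_Q$ and $\chi_Q$ be their copies on the cell $Q$, obtained by translating and dilating the argument. For signs $e_Q\in\{-1,1\}$ let
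\[
v=\sum_{n\ge n_0}\ \sum_{Q\text{ of stage }n}e_Qa_n\zeta_Q,\qquad\Phi^{-1}(x,t)=(x,t+v(x,t)).
\]
Then $\|v\|_{C^s}\lesssim\sum_{n\ge n_0}\ell_n^{\tau-s}$. For any choice of signs, $\Phi\ne\id$ is thus a diffeomorphism equal to the identity outside $U$, and $\|\Phi-\id\|_{C^s}\to0$ as $n_0\to\infty$. It preserves the marginal in $x$. It changes the mass below the height $t$ by
\[
R(t)=\int\!\!\int_t^{t+v(x,t)}\mu_0(x,y)\,dy\,dx .
\]
It suffices to choose the signs so that $R=0$ with probability tending to one as $n_0\to\infty$. The last assertion of the theorem then follows too. Indeed, $\Phi_\#\mu_0=\mu_0$ would force the inner integral to vanish for almost every $(x,t)$, which is impossible if $\mu_0>0$ and $v\ne0$.

Let $R_n$ be the contribution of the stages up to $n$, with $R_{n_0-1}=0$. Then $R_n\to R$ pointwise, and $R_n$ is a $C^1$ function supported in $\{|t|\le t_n+\ell_n\}\subset\{|t|\le t_{n+1}-a_{n+1}\}$. With $w=a\zeta_Q(x,t)$, the cell $Q$ contributes $S_Q\mu_0+e_QD_Q\mu_0$, where
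\[
S_Qk(t)=\frac12\int\!\!\int_0^w\big[k(x,t+y)-k(x,t-y)\big]dy\,dx,\qquad D_Qk(t)=\frac12\int\!\!\int_{-w}^wk(x,t+y)\,dy\,dx .
\]

\medskip\noindent\emph{Step 2: independent texture in each column.}
Here $\sigma=1+\alpha$. Equip $H^\sigma(\mR^2)$ with the norm given by
\[
\|k\|_{H^\sigma}^2=\|k\|_{H^1}^2+\iint\frac{|\nabla k(z)-\nabla k(z')|^2}{|z-z'|^{2+2\alpha}}\,dz\,dz' .
\]
For functions with disjoint supports, $\|\sum_ik_i\|_{H^\sigma}^2\le2\sum_i\|k_i\|_{H^\sigma}^2$. Let $\cH_i$ be the closure of the smooth functions compactly supported in the column $i$, with the norm $C_2\|\cdot\|_{H^\sigma}$. If $C_2$ is large, duality gives
\[
\sum_i\|\mathcal L\|_{\cH_i^*}^2\le2C_2^{-2}\|\mathcal L\|_{(H^\sigma)^*}^2\le\operatorname{Var}(\mathcal L\xi)
\]
for every finite linear combination $\mathcal L$ of point evaluations, where $i$ runs over the columns of all stages. On a larger probability space we may therefore write
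\[
\xi=\xi'+\sum_i\xi_i
\]
with independent centered Gaussian fields, where $\xi_i$ has Cameron--Martin space $\cH_i$ and so vanishes outside the column $i$. The covariances are dominated by that of $\xi$, so the fields have continuous versions. For $k\in\cH_i$, let $\xi_i[k]$ be the Gaussian linear functional of $\xi_i$ with variance $\|k\|_{\cH_i}^2$ and $\mE\big(\xi_i[k]\,\xi_i(z)\big)=k(z)$.

Give each cell an additional independent standard normal variable $g_Q$. Let $\cG_n$ be generated by $\xi'$ and by the fields $\xi_i$, the offsets, and the variables $g_Q$ of the stages up to $n$.

\medskip\noindent\emph{Step 3: the signs.}
Suppose that $R_{n-1}$ has been defined and is $\cG_{n-1}$-measurable. Define $\lambda_n$ by $\lambda_n^{-1}=\sqrt{2/\pi}\,J_n\ell a\int\zeta$, so that $\lambda_n\lesssim2^n/a$. For a cell $Q$ in a column $i$ of stage $n$, put
\[
k_Q(x,t)=-\lambda_n\chi_Q(x,t)R_{n-1}(t).
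\]
Rescaling to the unit square and using $\theta_0>\alpha$ gives
\begin{equation}\label{eq:budget}
\|k_Q\|_{\cH_i}\le B_n:=C_3\lambda_n\ell_n^{-\alpha}\big(\|R_{n-1}\|_\infty+\ell_n^{1+\theta_0}[R_{n-1}']_{\theta_0}\big).
\end{equation}
If $B_n>1$, we replace all $k_Q$ of this stage by zero. Now define
\[
e_Q=\operatorname{sign}Z_Q,\qquad Z_Q=\xi_i[k_Q]+\big(1-\|k_Q\|_{\cH_i}^2\big)^{1/2}g_Q .
\]
Then $R_n$ is $\cG_n$-measurable. Conditionally on $\cG_{n-1}$ and the offsets, $Z_Q$ is standard normal and jointly Gaussian with $\xi_i$. Hence $e_Q$ has conditional mean zero, and on $Q$ the function $e_Q\mu_0$ has conditional mean $\sqrt{2/\pi}\,k_Q$.

Let $W_i=\sum_Qe_QD_Q\mu_0$, summed over the cells of the column $i$. The $W_i$ of stage $n$ are conditionally independent given $\cG_{n-1}$. Since $a<\ell/12$, we have $\chi_Q=1$ on the region of integration in $D_Q$. Averaging over the offsets gives, on the event $B_n\le1$,
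\[
\sum_i\mE\big(W_i(t)\mid\cG_{n-1}\big)=-\frac1{2a\int\zeta}\int_{(0,1)^2}\int_{-a\zeta(z)}^{a\zeta(z)}R_{n-1}(t+y)\,dy\,dz=-\varpi_n*R_{n-1}(t),
\]
where $\varpi_n$ is an even probability density on $[-a,a]$. (For $|t|>t_n$ both sides vanish.) On this event, therefore,
\begin{equation}\label{eq:rec}
R_n=R_{n-1}-\varpi_n*R_{n-1}+Y_n,\qquad Y_n:=\sum_QS_Q\mu_0+\sum_i\big(W_i-\mE(W_i\mid\cG_{n-1})\big),
\end{equation}
where the sums are over stage $n$.

\medskip\noindent\emph{Step 4: the size of $Y_n$.}
The estimates of this step hold whether or not $B_n\le1$. For continuous functions on $U$ put
\[
\|k\|_*=\sup_U|k|+\Big(\int[k(x,\cdot)]_\beta^2\,dx\Big)^{1/2}.
\]
The embeddings $H^{1+\alpha}(\mR^2)\subset L^\infty$ and $H^{1+\alpha}(\mR)\subset C^\beta$ give $\|k\|_*\lesssim\|k\|_{H^\sigma}$, and also $\|\rho\|_*<\infty$. So if $\mathcal L$ is a finite signed measure on $U$, then for every $q<\infty$,
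\begin{equation}\label{eq:star}
\|\mathcal L\mu_0\|_{L^q(\mP)}\le C_q\sup\{|\mathcal Lk|:\|k\|_*\le1\}.
\end{equation}

Fix the offsets, and let $\|k\|_*\le1$ and $\Delta=|t-t'|$. Let $S=\sum_QS_Q$, which is given by the same formula as $S_Q$ with $w=a\sum_Q\zeta_Q$. Writing $k_\pm=k(x,t\pm w)$, we have
\begin{align*}
(Sk)'&=\frac12\int\big[k_++k_--2k+(k_+-k_-)\partial_tw\big]dx,\\
(D_Qk)'&=\frac12\int_I\big[k_+-k_-+(k_++k_-)\partial_tw\big]dx,
\end{align*}
where $I$ is the base of the column. We use $|w|\le a$, $|\partial_tw|\lesssim a/\ell\le1$, $|\partial_t^2w|\lesssim a/\ell^2$, and $\int_I[k(x,\cdot)]_\beta\,dx\le\ell^{1/2}$. The first formula gives $|(Sk)'|\lesssim a^\beta$ and $[(Sk)']_\beta\lesssim1$. In the second formula, the term $k_+-k_-$ obeys the same bounds with an extra factor $\ell^{1/2}$. The remaining term is $O(a)$, and for $\Delta\le\ell$ its increment is $O(a\Delta/\ell+a\ell^{-1/2}\Delta^\beta)=O(a(\Delta/\ell)^\beta)$. Altogether,
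\begin{align*}
|Sk|&\lesssim a^{1+\beta},&|(Sk)'(t)-(Sk)'(t')|&\lesssim\min\{a,\Delta\}^\beta,\\
|D_Qk|&\lesssim a\ell,&|(D_Qk)'(t)-(D_Qk)'(t')|&\lesssim\ell^{1/2}\min\{a,\Delta\}^\beta+a\min\{1,\Delta/\ell\}^\beta .
\end{align*}
By \eqref{eq:star}, the same bounds hold in $L^q(\mP)$ with $\mu_0$ in place of $k$.

At two given heights, at most two cells of a column contribute. The bounds for $D_Q\mu_0$ thus also hold for $W_i$, whatever the signs are. For martingale differences $X_i$ and $q\ge2$, the Burkholder and Minkowski inequalities give $\|\sum_iX_i\|_{L^q(\mP)}^2\le C_q\sum_i\|X_i\|_{L^q(\mP)}^2$. There are at most $1/\ell$ columns and $a^\beta\le\ell^{1/2}$, so $\|Y_n(t)\|_{L^q(\mP)}\lesssim a\ell^{1/2}$ and
\[
\|Y_n'(t)-Y_n'(t')\|_{L^q(\mP)}\lesssim\big(a^{\beta-\theta}+a\ell^{-1/2-\theta}\big)\Delta^\theta\lesssim a^{\beta-\theta}\Delta^\theta\qquad(\alpha\le\theta\le\beta).
\]
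The last inequality holds at $\theta=\alpha$ because $\tau\ge2\beta$, and then for larger $\theta$ because $a\le\ell$.

Take $q\ge2/\epsilon$. Kolmogorov's continuity criterion gives $\mE[Y_n']_\theta\lesssim a^{\beta-\theta-\epsilon}$ for $\theta\in\{\theta_0,\theta_1\}$. Since $Y_n$ is supported in $[-2,2]$, also $\mE\|Y_n'\|_\infty\lesssim1$. Sampling $Y_n$ on a grid of spacing $a^2$ then gives
\[
\mE\|Y_n\|_\infty\lesssim a^{-2/q}a\ell^{1/2}+a^2\lesssim a^{1-\epsilon}\ell^{1/2}.
\]
By Markov's inequality, with probability $1-O(\sum_{n\ge n_0}a_n^\epsilon)$ we have, for all $n\ge n_0$,
\begin{equation}\label{eq:good}
\|Y_n\|_\infty\le a_n^{1-2\epsilon}\ell_n^{1/2},\qquad[Y_n']_{\theta_0}\le a_n^{1/2-3\epsilon},\qquad[Y_n']_{\theta_1}\le1 .
\end{equation}

\medskip\noindent\emph{Step 5: the induction.}
Assume \eqref{eq:good}. We show that $B_n\le1$ for all $n$, starting from $B_{n_0}=0$. If this holds up to the index $n$, then \eqref{eq:rec} gives $[R_j']_{\theta_1}\le2[R_{j-1}']_{\theta_1}+1$ for $j\le n$. Hence $[R_j']_{\theta_1}\le2^j$.

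Let $E_n=R_{n-1}-\varpi_n*R_{n-1}$. Since $\varpi_n$ is even and supported in $[-a,a]$,
\[
\|E_n\|_\infty\le2^na^{1+\theta_1},\qquad|E_n'(t)-E_n'(t')|\le2^{n+1}\min\{a,\Delta\}^{\theta_1}.
\]
Combining this with \eqref{eq:rec} and \eqref{eq:good} yields
\begin{equation}\label{eq:res}
\|R_n\|_\infty\lesssim2^na_n^{1-2\epsilon}\ell_n^{1/2},\qquad[R_n']_{\theta_0}\lesssim2^na_n^{1/2-4\epsilon}.
\end{equation}
We have $\ell_{n+1}=\ell_n^{1+o(1)}$ and $2^n=\ell_n^{-o(1)}$ as $n\to\infty$. Inserting \eqref{eq:res} in \eqref{eq:budget} therefore gives
\[
B_{n+1}\le\ell_n^{-o(1)}\Big(\ell_n^{1/2-\alpha-2\epsilon\tau}+\ell_n^{1-\tau(1/2+4\epsilon)}\Big).
\]
Both exponents are positive by \eqref{eq:eps}; the second is where $\tau<2$ is needed. So $B_{n+1}\le1$ if $n_0$ is large, and the induction closes. By \eqref{eq:res}, $R=\lim R_n=0$ on the event \eqref{eq:good}, whose probability tends to one as $n_0\to\infty$.\hfill$\square$

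\begin{thebibliography}{99}\small

\bibitem{AABC} I.~Abraham, R.~Abraham, M.~Bergounioux, and G.~Carlier. Tomographic reconstruction from a few views: a multi-marginal optimal transport approach. \emph{Appl. Math. Optim.}, 75, 2017.

\bibitem{AC} E.~Anderes and S.~Chatterjee. Consistent estimates of deformed isotropic Gaussian random fields on the plane. \emph{Ann. Statist.}, 37, 2009.

\bibitem{BW} R.~G. Baraniuk and M.~B. Wakin. Random projections of smooth manifolds. \emph{Found. Comput. Math.}, 9, 2009.

\bibitem{BCCNP} J.-D. Benamou, G.~Carlier, M.~Cuturi, L.~Nenna, and G.~Peyr\'e. Iterative Bregman projections for regularized transportation problems. \emph{SIAM J. Sci. Comput.}, 37, 2015.

\bibitem{Bogachev} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{BJJ} A.~E. Burgess, F.~L. Jacobson, and P.~F. Judy. Human observer detection experiments with mammograms and power-law noise. \emph{Med. Phys.}, 28, 2001.

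\bibitem{CO} C.~Chen and O.~\"Oktem. Indirect image registration with large diffeomorphic deformations. \emph{SIAM J. Imaging Sci.}, 11, 2018. arXiv:1706.04048.

\bibitem{Davison} M.~E. Davison. The ill-conditioned nature of the limited angle tomography problem. \emph{SIAM J. Appl. Math.}, 43, 1983.

\bibitem{Gao} Y.~Gao. A Wasserstein distance and total variation regularized model to image reconstruction problems. arXiv:2303.07713, 2023.

\bibitem{GG} Y.~Gao and Y.~Guan. Edge-enhancing template-based CT reconstruction with $L^1$-Wasserstein distance and weighted anisotropic total variation. arXiv:2612.23641, 2026.

\bibitem{GM} R.~J. Gardner and P.~McMullen. On Hammer's X-ray problem. \emph{J. London Math. Soc.}, 21, 1980.

\bibitem{Glocker} B.~Glocker, N.~Komodakis, G.~Tziritas, N.~Navab, and N.~Paragios. Dense image registration through MRFs and efficient linear programming. \emph{Med. Image Anal.}, 12, 2008.

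\bibitem{HSW} M.~Holler, A.~Schl\"uter, and B.~Wirth. Dimension reduction, exact recovery, and error estimates for sparse reconstruction in phase space. arXiv:2112.09743, 2021.

\bibitem{KR} J.~Karlsson and A.~Ringh. Generalized Sinkhorn iterations for regularizing inverse problems using optimal mass transport. \emph{SIAM J. Imaging Sci.}, 10, 2017. arXiv:1612.02273.

\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.

\bibitem{LNOS} L.~F. Lang, S.~Neumayer, O.~\"Oktem, and C.-B. Sch\"onlieb. Template-based image reconstruction from sparse tomographic data. \emph{Appl. Math. Optim.}, 82, 2020. arXiv:1810.08596.

\bibitem{LRH} H.~Leclerc, S.~Roux, and F.~Hild. Projection savings in CT-based digital volume correlation. \emph{Exp. Mech.}, 55, 2015.

\bibitem{LC} H.~Lu and P.~D. Cary. Deformation measurements by digital image correlation: implementation of a second-order displacement gradient. \emph{Exp. Mech.}, 40, 2000.

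\bibitem{Nash} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60, 1954.

\bibitem{Natterer} F.~Natterer. \emph{The Mathematics of Computerized Tomography}. SIAM, 2001.

\bibitem{NT} S.~Neumayer and A.~Topalovic. Template-based image reconstruction facing different topologies. arXiv:2108.13777, 2021.

\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{Quinto} E.~T. Quinto. Singularities of the X-ray transform and limited data tomography in $\mR^2$ and $\mR^3$. \emph{SIAM J. Math. Anal.}, 24, 1993.

\bibitem{SSW} K.~T. Smith, D.~C. Solmon, and S.~L. Wagner. Practical and mathematical aspects of the problem of reconstructing objects from radiographs. \emph{Bull. Amer. Math. Soc.}, 83, 1977.

\bibitem{TRH} T.~Taillandier-Thomas, S.~Roux, and F.~Hild. Soft route to 4D tomography. \emph{Phys. Rev. Lett.}, 117, 2016.

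\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
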